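# A Short Proof of Valid Inference on the Optimal Assortment in Multinomial Logit Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shen, Chen, Fang and Lu test properties of the optimal assortment in the multinomial logit (MNL) model through a bootstrap confidence interval for its size. Their proof of validity rests on a Gaussian approximation for the maximum of $n$ studentized revenue gaps. We give a short proof for the same procedure, in which the only probabilistic tools are Markov's inequality and the scalar central limit theorem. The key observation is that the upper and lower confidence limits for the gaps are themselves monotone in the product index. Coverage is therefore decided by the two products next to the true cutoff. The proof requires a smaller sample than the original and no condition on the spread of the revenues. It also shows that the bootstrap quantile can be replaced by the ordinary normal quantile.

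## 1 Introduction

A retailer with $n$ products wants to offer the subset $\mathcal S^*$ that maximizes expected revenue. When customer preferences are estimated from past sales, any conclusion about $\mathcal S^*$ is subject to sampling error. For example, the retailer may ask whether the data show that a given product belongs to $\mathcal S^*$, or that one supplier provides most of it. Each such question is a test of

$$
\mathrm H_0:\mathcal S^*\in\boldsymbol{\mathcal S}_0\qquad\text{versus}\qquad \mathrm H_1:\mathcal S^*\notin\boldsymbol{\mathcal S}_0 \tag{1}
$$

for a family $\boldsymbol{\mathcal S}_0$ of assortments.

Under the MNL model, $\mathcal S^*$ consists of the $K^*$ products of highest revenue, where $K^*$ marks the sign change of a sequence of revenue gaps $\Delta_1\le\dots\le\Delta_n$. Shen, Chen, Fang and Lu (2023) estimate the gaps, calibrate a band around them by multiplier bootstrap, and convert the band into an interval for $K^*$. Their main result (Theorem 4, "Validity of Test") says that this interval and the resulting test of (1) are asymptotically valid.

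Their proof, which is the only one we know, shows that the band covers all $n$ gaps at once. It first obtains an estimation rate from the matrix Bernstein inequality and an induction along gradient descent iterates. It then develops perturbation bounds for inverse Hessians and couples both the maximal statistic and its bootstrap version to oracle versions. Finally it applies the high-dimensional bootstrap theorem of Chernozhukov, Chetverikov and Kato (2013).

We show that simultaneous coverage is unnecessary. From one product to the next, the estimated gap increases by far more than its standard error can change. Both edges of the band are therefore monotone, and a wrong sign at any index forces a wrong sign at $K^*$ or $K^*+1$.

### 1.1 Major Contributions

First, we reduce coverage to two scalar events (Lemma 2). No Gaussian approximation or anti-concentration inequality for maxima is needed. The bootstrap maximum is simply bounded below by one of its coordinates.

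Second, we give a brief, self-contained analysis of the estimator. A single comparison between Hessians (Lemma 1) controls the estimation error, the Newton step and the standard errors.

Third, the same argument proves a stronger theorem. Below, $L$ is the sample size, and $\underline\lambda$ and $\kappa\ge1$ are the spectral gap and condition number of the comparison graph.

| | Shen et al. (2023) | Theorem 4 below |
|---|---|---|
| Sample size | $\underline\lambda L\gg\kappa^7n^3\log^3n$ | $\underline\lambda L\gg\kappa^2n^2\log^2n$ |
| Revenue ratio | $r_1/r_n\lesssim\sqrt n$ | unrestricted |
| Critical value | bootstrap quantile | bootstrap or normal quantile |

### 1.2 Literature Review

The estimator, the interval and the test studied here are all due to Shen et al. (2023), whose estimation argument adapts Chen, Fan, Ma and Wang (2019). They also note that the estimated gaps are monotone and that a normal quantile suffices for testing one prespecified product.

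Inverting pointwise confidence limits for a monotone function is a classical way to obtain intervals for quantiles (Woodruff 1952; Francisco and Fuller 1991). In multiple testing, the partitioning principle similarly avoids a multiplicity correction (Hsu and Berger 1999; Finner and Strassburger 2002). Here that principle gives a valid confidence set, which retains $k$ whenever the pointwise tests at $k$ and $k+1$ accept. However, that set *contains* the interval of Shen et al. with the same critical value, so its validity does not imply theirs. Our monotonicity lemma shows that the two coincide with probability tending to one.

The likelihood tools are established ones. Localizing a minimizer by convexity is standard (Portnoy 1988; Hjort and Pollard 1993). Multiplicative comparison of Hessians in a local norm comes from self-concordant analysis (Bach 2010; Tran-Dinh, Li and Cevher 2015; Ostrovskii and Bach 2021). Lee and Oh (2026) use such estimates for best assortment identification in MNL bandits. For individual scores or score differences in ranking models, finer arguments give normality in much sparser designs (Gao, Shen and Zhang 2021; Han and Xu 2023; Han, Luo and Xu 2026). We prove every likelihood estimate that we use.

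**Paper Organization.** Section 2 describes the model. Section 3 defines the procedure and proves its validity, and Section 4 concludes. The Supplementary Materials contain the likelihood calculations.

**Notations.** Write $[n]=\{1,\dots,n\}$. Vectors are indexed by $0,\dots,n$, with standard basis $\mathbf e_0,\dots,\mathbf e_n$. Exponentials, absolute values, inequalities and the product $\circ$ act on vectors coordinatewise. Let $V=\{h:\mathbf 1^\top h=0\}$ and $\operatorname{osc}(h)=\max_ih_i-\min_ih_i\le2\|h\|_2$. For a matrix $A$, we write $A^\dagger$, $\|A\|_2$ and $\|A\|_F$ for its pseudoinverse, spectral norm and Frobenius norm. The standard normal distribution function is $\Phi$. Limits are taken along a sequence of problems with $n,L\to\infty$, and $\lesssim$ hides constants that are fixed along the sequence.

## 2 Problem Setup

### 2.1 Multinomial Logit Choice Model

The products have revenues $r_1\ge\dots\ge r_n>0$, and item $0$ stands for no purchase. A customer who is offered $\mathcal S\subseteq[n]$ picks $i\in\mathcal S\cup\{0\}$ with probability proportional to $e^{\theta_i^*}$. Adding a constant to $\theta^*$ does not change the model, so we center it. As in Shen et al. (2023), the preference scores have bounded ratios throughout:

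$$
\theta^*\in\Theta=\{\theta\in V:\operatorname{osc}(\theta)\le\log C_\kappa\},
$$

where $C_\kappa$ is a constant. In particular, $\|\theta^*\|_\infty\le\log C_\kappa$.

For $k\in[n]$, define

$$
a_k=\big(-r_k,\,(r_1-r_k)_+,\dots,(r_n-r_k)_+\big)^\top,\qquad \Delta_k=a_k^\top e^{\theta^*}.
$$

Because the revenues are sorted,

$$
a_1\le a_2\le\dots\le a_n\quad\text{coordinatewise}. \tag{2}
$$

Hence $\Delta_k$ is nondecreasing in $k$. Also $\Delta_1<0$.

**Theorem 1** (Talluri and van Ryzin 2004). *The smallest assortment of maximal expected revenue is $\mathcal S^*=[K^*]$, where $K^*=\max\{k:\Delta_k<0\}$.*

To see this, note that $\mathcal S$ earns at least $t$ exactly when $\sum_{i\in\mathcal S}(r_i-t)e^{\theta_i^*}\ge te^{\theta_0^*}$. The optimal revenue $t^*$ is thus the zero of the strictly decreasing function $G(t)=\sum_{i=1}^n(r_i-t)_+e^{\theta_i^*}-te^{\theta_0^*}$. The smallest optimal set is $\{k:r_k>t^*\}$, and $G(r_k)=\Delta_k$.

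### 2.2 Inference on the Optimal Offer Set

Put $\mathcal K_0=\{k\in[n]:[k]\in\boldsymbol{\mathcal S}_0\}$. By Theorem 1, the null hypothesis in (1) reads $K^*\in\mathcal K_0$. The test rejects when a confidence interval for $K^*$ is disjoint from $\mathcal K_0$. A false rejection can therefore occur only if the interval misses $K^*$.

## 3 Method

### 3.1 Observed Data and Latent Score Estimation

Customer $\ell\in[L]$ is offered a fixed nonempty set $\mathcal S_\ell$, and the customers choose independently. Record the choice as $x_\ell\in\{\mathbf e_0,\dots,\mathbf e_n\}$, and let $p_\ell(\theta)$ be its mean under $\theta$. The negative log-likelihood and the penalized estimator are

$$
\mathcal L(\theta)=\frac1L\sum_{\ell=1}^L\Big\{\log\sum_{j\in\mathcal S_\ell\cup\{0\}}e^{\theta_j}-x_\ell^\top\theta\Big\},\qquad
\hat\theta=\operatorname*{argmin}_{\theta\in V}\Big\{\mathcal L(\theta)+\frac\tau2\|\theta\|_2^2\Big\}.
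$$

This is the estimator of Shen et al. after their centering step. The gradient is $\nabla\mathcal L(\theta)=L^{-1}\sum_\ell(p_\ell(\theta)-x_\ell)\in V$. The Hessian is $H(\theta)=L^{-1}\sum_\ell\operatorname{Cov}_\theta(x_\ell)$, so

$$
b^\top H(\theta)b=\frac1L\sum_{\ell=1}^L\min_{m\in\mathbb R}\sum_{i}p_{\ell i}(\theta)(b_i-m)^2. \tag{3}
$$

At the origin, the Hessian equals their weighted comparison-graph Laplacian:

$$
H(0)=\frac1L\sum_{\ell=1}^L\frac1{(|\mathcal S_\ell|+1)^2}\sum_{\substack{i<j\\ i,j\in\mathcal S_\ell\cup\{0\}}}(\mathbf e_i-\mathbf e_j)(\mathbf e_i-\mathbf e_j)^\top .
$$

Let $\underline\lambda$ and $\bar\lambda$ be its smallest and largest eigenvalues on $V$, and let $\kappa=\bar\lambda/\underline\lambda$.

**Assumption 1.** We have $\underline\lambda>0$, $\;0<\tau\lesssim\sqrt{\bar\lambda\log n/L}$, and

$$
\eta:=\frac{\kappa\,n\log n}{\sqrt{\underline\lambda L}}\to0 .
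$$

The hypotheses of Shen et al. include $\underline\lambda>0$, $\tau\asymp\sqrt{\bar\lambda\log n/L}$ and $\kappa^7n^3\log^3n/(\underline\lambda L)\to0$, so they imply Assumption 1. From now on, Assumption 1 holds and $\theta^*\in\Theta$ varies arbitrarily along the sequence.

**Lemma 1.** *For all $\theta,h$, with $\omega=\operatorname{osc}(h)$,*

$$
e^{-\omega}p_\ell(\theta)\le p_\ell(\theta+h)\le e^{\omega}p_\ell(\theta),\qquad
e^{-\omega}H(\theta)\preceq H(\theta+h)\preceq e^{\omega}H(\theta).
$$

*Proof.* The first claim follows from $p_{\ell i}(\theta+h)=p_{\ell i}(\theta)e^{h_i}/\sum_jp_{\ell j}(\theta)e^{h_j}$. Inserting it into (3) gives the second. $\square$

In particular, every $H(\theta)$ has range $V$. Write $H,p_\ell$ for the values at $\theta^*$ and $\hat H,\hat p_\ell$ for those at $\hat\theta$. Define

$$
\|h\|_H=(h^\top Hh)^{1/2},\qquad \|g\|_*=(g^\top H^\dagger g)^{1/2}.
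$$

Lemma 1 gives $C_\kappa^{-1}H(0)\preceq H\preceq C_\kappa H(0)$. Thus, for $h\in V$ and $g\in\mathbb R^{n+1}$,

$$
\sqrt{\underline\lambda}\,\|h\|_2\lesssim\|h\|_H\lesssim\sqrt{\bar\lambda}\,\|h\|_2,\qquad
\|g\|_*\lesssim\frac{\|g\|_2}{\sqrt{\underline\lambda}},\qquad
|g^\top h|\le\|g\|_*\|h\|_H. \tag{4}
$$

Set $\rho=\sqrt{\kappa n\log n/L}$ and $\delta=\rho/\sqrt{\underline\lambda}$. For $n\ge3$,

$$
\sqrt L\,\rho\,\delta=\eta,\qquad \sqrt{n/(\underline\lambda L)}\le\delta\le\sqrt\kappa\,\delta\le\eta. \tag{5}
$$

**Theorem 2.** *We have $\|\hat\theta-\theta^*\|_H=O_P(\rho)$, and hence $\|\hat\theta-\theta^*\|_2=O_P(\delta)$.*

Section EC.1 gives the proof. Consequently $\varepsilon:=e^{\operatorname{osc}(\hat\theta-\theta^*)}-1=O_P(\delta)$. By Lemma 1, for every $\ell$ and every $\theta$ on the segment from $\theta^*$ to $\hat\theta$,

$$
|\hat p_\ell-p_\ell|\le\varepsilon p_\ell,\qquad (1-\varepsilon)H\preceq H(\theta)\preceq(1+\varepsilon)H. \tag{6}
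$$

### 3.2 Newton Debiasing

The debiased estimator is $\hat\theta^d=\hat\theta-\hat H^\dagger\nabla\mathcal L(\hat\theta)$. The estimated gaps and their standard errors are

$$
\hat\Delta_k=a_k^\top e^{\hat\theta^d},\qquad
\hat\sigma_k=\big(\hat v_k^\top\hat H^\dagger\hat v_k/L\big)^{1/2},\qquad\text{where }\hat v_k=a_k\circ e^{\hat\theta}.
$$

Let $\sigma_k=\|a_k\circ e^{\theta^*}\|_*/\sqrt L$. Both $\hat\sigma_k$ and $\sigma_k$ are positive, because coordinate $k$ of $a_k$ vanishes and coordinate $0$ does not.

**Theorem 3.** *We have $\|\hat\theta^d-\theta^*\|_2=o_P(1)$. For every deterministic sequence of indices $k\in[n]$,*

$$
\frac{\hat\sigma_k}{\sigma_k}\xrightarrow{P}1,\qquad T_k:=\frac{\hat\Delta_k-\Delta_k}{\hat\sigma_k}\xrightarrow{d}N(0,1).
$$

Section EC.2 gives the proof.

### 3.3 Hypothesis Testing for $\mathcal S^*$

For a critical value $c$, define $I(c)=[\hat K_L(c),\hat K_U(c)]$ by

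$$
\hat K_L(c)=\max\{k:\hat\Delta_k+c\hat\sigma_k<0\},\qquad
\hat K_U(c)=\min\{k:\hat\Delta_k-c\hat\sigma_k>0\}-1,
$$

with $\max\varnothing=0$ and $\min\varnothing=n+1$. The interval grows with $c$.

To calibrate $c$, Shen et al. draw standard normal multipliers $Z_1,\dots,Z_L$, independent of each other and of the data, and form

$$
W=\max_{k\in[n]}W_k,\qquad
W_k=\frac1{\sqrt L}\sum_{\ell=1}^L\hat b_k^\top(x_\ell-\hat p_\ell)Z_\ell,\qquad
\hat b_k=\frac{\hat H^\dagger\hat v_k}{(\hat v_k^\top\hat H^\dagger\hat v_k)^{1/2}}.
$$

Their interval is $I(c_W)$, where $c_W=\inf\{t:\mathbb P(W>t\mid\text{data})\le\alpha/2\}$. We also consider the normal quantile $q=\Phi^{-1}(1-\alpha/2)$.

**Theorem 4** (Validity of Test). *Let Assumption 1 hold, fix $\alpha\in(0,1)$, and take $\hat c=c_W$ or $\hat c=q$. Then*

$$
\liminf_{n,L\to\infty}\ \inf_{\theta^*\in\Theta}\mathbb P_{\theta^*}\big(K^*\in I(\hat c)\big)\ge1-\alpha. \tag{7}
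$$

*For arbitrary null families $\boldsymbol{\mathcal S}_0$, the test that rejects when $I(\hat c)\cap\mathcal K_0=\varnothing$ satisfies*

$$
\limsup_{n,L\to\infty}\ \sup_{\theta^*\in\Theta:\ \mathcal S^*\in\boldsymbol{\mathcal S}_0}\mathbb P_{\theta^*}(\text{reject }\mathrm H_0)\le\alpha. \tag{8}
$$

*Proof.* **Step 1.** We show that both edges of the band are monotone.

**Lemma 2.** *Fix $c\ge0$. With probability tending to one, both $\hat\Delta_k+c\hat\sigma_k$ and $\hat\Delta_k-c\hat\sigma_k$ are nondecreasing in $k$.*

*Proof of Lemma 2.* For $k<n$, let $w=\hat v_{k+1}-\hat v_k$. By (2), $w\ge0$, so

$$
\hat\Delta_{k+1}-\hat\Delta_k=\sum_iw_ie^{\hat\theta_i^d-\hat\theta_i}\ge e^{-\|\hat\theta^d-\hat\theta\|_\infty}\|w\|_1.
$$

By the triangle inequality,

$$
|\hat\sigma_{k+1}-\hat\sigma_k|\le\big(w^\top\hat H^\dagger w/L\big)^{1/2}\le\big(\|\hat H^\dagger\|_2/L\big)^{1/2}\|w\|_1.
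$$

Both sequences are therefore nondecreasing on the single event

$$
c\,\big(\|\hat H^\dagger\|_2/L\big)^{1/2}\le e^{-\|\hat\theta^d-\hat\theta\|_\infty}.
$$

The left side is $O_P((\underline\lambda L)^{-1/2})=o_P(1)$ by (4)–(6). The right side tends to one in probability by Theorems 2 and 3. $\square$

**Step 2.** Fix $c\ge0$. By definition, $I(c)$ misses $K^*$ exactly when $\hat\Delta_k-c\hat\sigma_k>0$ for some $k\le K^*$, or $\hat\Delta_k+c\hat\sigma_k<0$ for some $k>K^*$. On the event of Lemma 2, this is equivalent to

$$
\hat\Delta_{K^*}>c\,\hat\sigma_{K^*}\qquad\text{or}\qquad\hat\Delta_{K^*+1}<-c\,\hat\sigma_{K^*+1}, \tag{9}
$$

where the second alternative is absent if $K^*=n$. Since $\Delta_{K^*}<0\le\Delta_{K^*+1}$, the two alternatives imply $T_{K^*}>c$ and $T_{K^*+1}<-c$, respectively. The index $K^*$ is deterministic, so Theorem 3 gives

$$
\limsup\ \mathbb P\big(K^*\notin I(c)\big)\le2\{1-\Phi(c)\}. \tag{10}
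$$

**Step 3.** We compare the bootstrap quantile with $q$. Given the data, $W_k$ is exactly normal, with mean zero and variance

$$
\hat s_k^2=\frac1L\sum_{\ell=1}^L\{\hat b_k^\top(x_\ell-\hat p_\ell)\}^2.
$$

Section EC.3 proves the following by a second-moment calculation.

**Lemma 3.** *We have $\max_k|\hat s_k-1|=o_P(1)$.*

Since $W\ge W_1$, we get $c_W\ge\hat s_1q=q+o_P(1)$. So for either choice of $\hat c$ and any fixed $c\in(0,q)$, we have $I(c)\subseteq I(\hat c)$ with probability tending to one. Applying (10) and letting $c\uparrow q$ yields

$$
\limsup\ \mathbb P\big(K^*\notin I(\hat c)\big)\le\alpha .
$$

The sequence $\theta^*\in\Theta$ was arbitrary. Choosing it so that the coverage is within $1/n$ of its infimum proves (7). A false rejection requires $K^*\notin I(\hat c)$, which proves (8). $\square$

**Remark 1.** The sequence of designs was also arbitrary. The conclusion is therefore uniform over designs that satisfy Assumption 1 with a common constant and a common bound $\eta\le\eta_n\to0$. By conditioning, it extends to random offer sets that meet these requirements with probability tending to one, provided the choices are independent MNL draws given the offer sets.

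**Remark 2.** No fixed critical value $c\in[0,q)$ is valid in general. Take $\theta^*=0$, $r_1=2$, $r_2=1+1/L$ and $r_3=\dots=r_n=1$. Then $\Delta_2=-2/L$, $\Delta_3=1/L$ and $K^*=2$. Since $\bar\lambda\le\operatorname{tr}H(0)\le1$, inequality (EC.4) below gives $\sigma_2,\sigma_3\gtrsim L^{-1/2}$. By Theorem 3, each event in (9) has limiting probability $1-\Phi(c)$. The events are disjoint because $\hat\Delta_2\le\hat\Delta_3$. Hence the coverage tends to $2\Phi(c)-1<1-\alpha$.

## 4 Conclusion

The coordinatewise ordering (2) makes the confidence limits for the revenue gaps monotone. Validity of the test then follows from normality at two indices, and the normal quantile is the sharp fixed critical value. The argument bypasses two intermediate results of Shen et al. (2023), which we do not reprove: the $O(n^{-10})$ tail bound for the estimation error, and bootstrap consistency for the maximum over all gaps. We do not claim that the sample-size condition in Assumption 1 is optimal.

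## Supplementary Materials

### EC.1 Proof of Theorem 2

The score $\xi=-\nabla\mathcal L(\theta^*)=L^{-1}\sum_\ell(x_\ell-p_\ell)$ has mean zero and covariance $H/L$. Thus $\mathbb E\|\xi\|_*^2=\operatorname{tr}(H^\dagger H)/L=n/L$, and Markov's inequality gives

$$
\|\xi\|_*=O_P(\sqrt{n/L})=O_P(\rho). \tag{EC.1}
$$

Let $F(\theta)=\mathcal L(\theta)+\tau\|\theta\|_2^2/2$, so that $\nabla F(\theta^*)=\tau\theta^*-\xi$. By (4), $\tau\|\theta^*\|_*\lesssim\tau\sqrt{n/\underline\lambda}\lesssim\rho$. Hence

$$
R:=\rho+\|\nabla F(\theta^*)\|_*=O_P(\rho).
$$

Consider the sphere $\{h\in V:\|h\|_H=4R\}$. By (4), all its points satisfy $\operatorname{osc}(h)\lesssim R/\sqrt{\underline\lambda}=O_P(\delta)$. So with probability tending to one, $\operatorname{osc}(h)<\log2$ on the whole sphere. Taylor's formula and Lemma 1 then give, at every point of the sphere,

$$
F(\theta^*+h)-F(\theta^*)>-R\|h\|_H+\tfrac14\|h\|_H^2=0.
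$$

By convexity, $F\le F(\theta^*)$ on the segment from $\theta^*$ to $\hat\theta$. The segment from $0$ to $\hat\theta-\theta^*$ therefore cannot meet the sphere, and $\|\hat\theta-\theta^*\|_H<4R$. The Euclidean bound follows from (4). $\square$

### EC.2 Proof of Theorem 3

Let $h=\hat\theta-\theta^*$, $d=\hat\theta^d-\theta^*$ and $\zeta=H^\dagger\xi$. All three lie in $V$, and $\|\zeta\|_H=\|\xi\|_*$.

**Step I: the Newton step.** With $\bar H=\int_0^1H(\theta^*+th)\,dt$, we have $\nabla\mathcal L(\hat\theta)=\bar Hh-H\zeta$. Since $\hat Hd=\hat Hh-\nabla\mathcal L(\hat\theta)$,

$$
\hat H(d-\zeta)=(\hat H-\bar H)h+(H-\hat H)\zeta .
$$

If a symmetric matrix $A$ satisfies $-\varepsilon H\preceq A\preceq\varepsilon H$, then $\|(H^\dagger)^{1/2}A(H^\dagger)^{1/2}\|_2\le\varepsilon$, and so $\|Ay\|_*\le\varepsilon\|y\|_H$ for $y\in V$. By (6), this applies to $\hat H-H$ and to $\bar H-H$. Taking $\|\cdot\|_*$ in the last display, and using Theorem 2, (EC.1) and (5), we obtain

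$$
(1-\varepsilon)\|d-\zeta\|_H\le2\varepsilon\|h\|_H+\varepsilon\|\zeta\|_H=O_P(\delta\rho)=O_P(\eta/\sqrt L). \tag{EC.2}
$$

Together with (EC.1), this gives $\|d\|_H=O_P(\sqrt{n/L})$. Therefore

$$
\|d\|_2^2=O_P\big(n/(\underline\lambda L)\big)=o_P(1), \tag{EC.3}
$$

which is the first claim.

**Step II: the gap and its standard error.** We work on the event $\max\{\|h\|_2,\|d\|_2,\varepsilon\}\le1/2$, whose probability tends to one. Let $v=a_k\circ e^{\theta^*}$, so that $\sigma_k=\|v\|_*/\sqrt L$. Coordinate $k$ of $v$ is zero, so (4) gives

$$
\|v\|_\infty=\max_i|v^\top(\mathbf e_i-\mathbf e_k)|\lesssim\sqrt{\bar\lambda}\,\|v\|_*. \tag{EC.4}
$$

This inequality is why no condition on $r_1/r_n$ is needed.

We have $\hat\Delta_k-\Delta_k=v^\top(e^d-\mathbf 1)$, and $|e^t-1-t|\le t^2$ for $|t|\le1$. Hence

$$
|\hat\Delta_k-\Delta_k-v^\top\zeta|\le\|v\|_*\|d-\zeta\|_H+\|v\|_\infty\|d\|_2^2 .
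$$

Dividing by $\sigma_k$ and using (EC.2)–(EC.4),

$$
\frac{|\hat\Delta_k-\Delta_k-v^\top\zeta|}{\sigma_k}=O_P\Big(\eta+n\sqrt{\kappa/(\underline\lambda L)}\Big)=O_P(\eta). \tag{EC.5}
$$

Similarly, $\hat v_k-v=v\circ(e^h-\mathbf 1)$. By (4), (EC.4), Theorem 2 and (5),

$$
\|\hat v_k-v\|_*\lesssim\frac{\|v\|_\infty\|h\|_2}{\sqrt{\underline\lambda}}\lesssim\sqrt\kappa\,\|h\|_2\|v\|_*=O_P(\eta)\,\|v\|_*.
$$

Inverting (6) on $V$ gives $(1+\varepsilon)^{-1}H^\dagger\preceq\hat H^\dagger\preceq(1-\varepsilon)^{-1}H^\dagger$. These two bounds show that $\hat\sigma_k/\sigma_k\to1$ in probability.

**Step III: the linear term.** Put $b=H^\dagger v/\|v\|_*$, so that $b\in V$ and $\|b\|_H=1$. Then

$$
\frac{v^\top\zeta}{\sigma_k}=\sum_{\ell=1}^L\frac{b^\top(x_\ell-p_\ell)}{\sqrt L}.
$$

The summands are independent and centered, and their variances add up to $b^\top Hb=1$. Each is bounded in absolute value by $\operatorname{osc}(b)/\sqrt L\lesssim(\underline\lambda L)^{-1/2}\to0$. By the Lindeberg central limit theorem, the sum converges in law to $N(0,1)$. Step II and Slutsky's lemma transfer this limit to $T_k$. $\square$

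### EC.3 Proof of Lemma 3

Let $y_\ell=(H^\dagger)^{1/2}(x_\ell-p_\ell)$. By (4), $\|y_\ell\|_2^2\lesssim1/\underline\lambda$. Also $L^{-1}\sum_\ell\mathbb E\,y_\ell y_\ell^\top=\Pi$, the orthogonal projection onto $V$, whose trace is $n$. For $M=L^{-1}\sum_\ell y_\ell y_\ell^\top-\Pi$, independence gives

$$
\mathbb E\|M\|_F^2\le\frac1{L^2}\sum_\ell\mathbb E\|y_\ell\|_2^4\lesssim\frac n{\underline\lambda L}\to0,
$$

so $\|M\|_F=o_P(1)$. For every $b\in V$ we have $b^\top(x_\ell-p_\ell)=(H^{1/2}b)^\top y_\ell$, and thus

$$
\Big|\frac1L\sum_\ell\{b^\top(x_\ell-p_\ell)\}^2-\|b\|_H^2\Big|\le\|M\|_F\|b\|_H^2. \tag{EC.6}
$$

Next, the coordinates of $\hat p_\ell-p_\ell$ sum to zero, so (6) gives

$$
|b^\top(\hat p_\ell-p_\ell)|\le\varepsilon\sum_ip_{\ell i}\,|b_i-b^\top p_\ell| .
$$

By the Cauchy–Schwarz inequality and (3),

$$
\frac1L\sum_\ell\{b^\top(\hat p_\ell-p_\ell)\}^2\le\varepsilon^2\|b\|_H^2. \tag{EC.7}
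$$

The bounds (EC.6) and (EC.7) hold for all $b\in V$ at once, so they apply to the random vectors $\hat b_k$. The triangle inequality in $\mathbb R^L$ and the bound $|\sqrt t-1|\le|t-1|$ yield

$$
\big|\hat s_k-\|\hat b_k\|_H\big|\le(\|M\|_F+\varepsilon)\,\|\hat b_k\|_H .
$$

Finally, $\hat b_k^\top\hat H\hat b_k=1$. When $\varepsilon<1$, (6) therefore gives $(1+\varepsilon)^{-1}\le\|\hat b_k\|_H^2\le(1-\varepsilon)^{-1}$ for every $k$. Since $\|M\|_F$ and $\varepsilon$ are $o_P(1)$, the lemma follows. $\square$
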